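\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{A Short Convergence Proof for the Generalized Distributed Subgradient Method with Random Quantization}
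\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that exchange only randomly quantized states can still minimize the average of their objective functions, provided that the mixing step is damped by a second stepsize. The main theorem of Xia, Du and Ren states that, for a strongly convex objective, general weighted time-averages of the resulting iterates converge almost surely to the minimizer. Existing arguments first establish consensus and then apply a supermartingale convergence theorem or unroll a recursion. We give a short, self-contained proof that does none of these. One telescoping inequality shows that the stepsize-weighted sum of the optimality gaps has finite mean, and Jensen's inequality finishes the proof. The argument needs fewer hypotheses and yields a rate on almost every sample path. The same inequality covers non-smooth weakly convex objectives. For these we recover the rate stated by Xia, Du and Ren and prove almost sure asymptotic stationarity. An example shows that their further claim of global optimality in this case is false.
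\end{abstract}

\begin{IEEEkeywords}
Almost sure convergence, distributed optimization, random quantization, weak convexity.
\end{IEEEkeywords}

\section{Introduction}
In many estimation and learning tasks, the data are spread over a network and no node knows the whole objective. Distributed subgradient methods solve such problems by letting each agent combine a local descent step with an average of its neighbors' states. When links carry few bits, these states must be quantized, and the quantization error does not fade as the agents approach a solution.

Doan, Maguluri and Romberg \cite{DMR} handle this error by using unbiased random quantization and two stepsizes: $\alpha_k$ for the subgradient and $\beta_k$ for the mixing. Xia, Du and Ren \cite{XDR} keep the iteration and let each agent output a time-average $\bz_{i,k}$ with general weights $\gamma_k^t$. They call the scheme the generalized distributed subgradient method with random quantization (GDSRQ). Their main theorem \cite[Theorem 1]{XDR} asserts that $\bz_{i,k}$ converges almost surely (a.s.) to the minimizer of a strongly convex objective.

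This article gives a simpler proof of that theorem. The proof is contained in Appendices A and B and uses no lemma from \cite{XDR} or \cite{DMR}.

\subsection{Main Contributions}
All our results come from a single one-step inequality, Lemma \ref{lma:step}. In it, the decrease produced by mixing pays for the disagreement between agents within the same iteration, so the disagreement needs no recursion of its own.

\textbf{Convex Cases}: The hypotheses of \cite{XDR} force $\Gamma_k=\max_{t\le k}\gamma_k^t/\alpha_t$ to vanish. On every sample path, Jensen's inequality gives
\begin{equation*}
f(\bz_{i,k})-f^*\le \Gamma_k\sum_{t=0}^\infty\alpha_t\,[f(\bx_{i,t})-f^*].
\end{equation*}
The series does not depend on $k$, and its mean is finite by telescoping. Almost sure convergence follows at once. We need not know that the iterates converge, or even that they reach consensus.

\textbf{Weakly-Convex Cases}: We also treat the second theorem of \cite{XDR}. Its claim of convergence to the global minimum of the Moreau envelope is false (Section \ref{sec:counter}). We prove its other conclusions, together with stationarity of all cluster points. We do so without Lipschitz continuity of the subgradients, and for every envelope parameter $\theta<1/\rho$ instead of $\theta<2/(3\rho)$.

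\subsection{Related Works}
The proof in \cite{XDR} imports two recursions from \cite{DMR}, one for the consensus error and one for the network mean. It then unrolls the first and estimates the resulting weighted sums of products, arriving at mean-square convergence. It begins by noting that $\gamma_k^t/\alpha_t\to0$ for each $t$. We reuse that computation and exploit its uniformity in $t$.

The shortest earlier route known to us is to prove almost sure convergence of the iterates and then apply the Toeplitz lemma on averages. Convergence of the iterates is \cite[Theorem 1]{DMR}. Its proof uses the two recursions, bounds on projection errors, two applications of the Robbins--Siegmund theorem \cite{RS}, and a subsequence argument. Earlier, Srivastava and Nedi\'c \cite{SN} proved almost sure convergence of a two-stepsize method over noisy links, also by a supermartingale argument. Our proof bypasses convergence of the iterates, and with it the consensus theorem, the supermartingale theorem and the Toeplitz lemma.

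The potential in Lemma \ref{lma:step}, the sum of squared distances to a reference point, is not new. It is standard in this area \cite{RNV,SN}, and the convex case of the lemma is an estimate of the type used in \cite{SN}. It is often paired with a separate consensus bound, as in the recent analysis \cite{WYDW} for exact communication. The view of quantized mixing as a stochastic gradient step on a disagreement penalty, which underlies our proof of the lemma, appears in \cite{RMHP}. Almost sure rates for averaged iterates of centralized methods were obtained in \cite{SGD} from the Robbins--Siegmund theorem.

For weakly convex problems, the use of the Moreau envelope as a potential, with the proximal point as reference, is due to Davis and Drusvyatskiy \cite{DD}. Chen, Garcia and Shahrampour \cite{CGS} extended it to networks. Both \cite{CGS} and \cite{XDR} attach a proximal point to each agent, whereas we use one for the whole network. Almost sure convergence of the envelope gradient for centralized methods was proved by Li and Milzarek \cite{LM}. We obtain it by an elementary comparison of two envelope parameters. Zhang, Xiao and Liu \cite{ZXL} treat compressed communication for a wider class of unconstrained non-smooth problems through differential inclusions, under other stepsize conditions and assuming finitely many critical values.

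\section{Preliminaries}

\subsection{Notations and Definitions}
Vectors carry the Euclidean norm and inner product, and matrices carry the Frobenius ones. The set $\cX\subset\mathbb{R}^d$ is nonempty, compact and convex, with diameter $D$ and projection $\mathcal{P}_{\cX}$. The all-ones vector is $\mathbf{1}$ and the identity matrix is $\bI$.

\begin{definition}[$\mu$-Strongly Convex]
For $\mu>0$, a function $\psi$ is $\mu$-strongly convex if $\psi-\frac{\mu}{2}\|\cdot\|^2$ is convex on $\cX$.
\end{definition}

If such a $\psi$ is minimized over $\cX$ at $\bx^*$, then
\begin{equation}
\label{eqn:growth}
\psi(\bx)-\psi(\bx^*)\ge\frac{\mu}{2}\|\bx-\bx^*\|^2,\quad \bx\in\cX.
\end{equation}
Indeed, apply strong convexity to the right side of $\psi(\bx^*)\le\psi(\bx^*+\lambda(\bx-\bx^*))$, divide by $\lambda$, and let $\lambda\downarrow0$.

\begin{definition}[$\rho$-Weakly Convex]
For $\rho\ge0$, a function $\psi$ is $\rho$-weakly convex if $\psi+\frac{\rho}{2}\|\cdot\|^2$ is convex on $\cX$. A subgradient of $\psi$ at $\bx$ is a vector $\bg$ such that
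\begin{equation}
\label{eqn:subgrad}
\psi(\by)\ge\psi(\bx)+\langle\bg,\by-\bx\rangle-\frac{\rho}{2}\|\by-\bx\|^2,\quad\by\in\cX.
\end{equation}
The case $\rho=0$ is ordinary convexity.
\end{definition}

\subsection{Distributed Subgradient with Random Quantization}
There are $N\ge2$ agents, and agent $i$ holds $f_i:\cX\to\mathbb{R}$. Their common problem is
\begin{equation}
f^*=\min_{\bx\in\cX}f(\bx),\qquad f=\frac1N\sum_{i=1}^Nf_i.
\end{equation}
Starting from $\bx_{i,0}\in\cX$, GDSRQ computes
\begin{align}
\bx_{i,k+1}&=\mathcal{P}_{\cX}\Big[(1-\beta_k)\bx_{i,k}+\beta_k\sum_{j}a_{ij}\bq_{j,k}-\alpha_k\bg_{i,k}\Big],\label{eqn:update}\\
\bz_{i,k}&=\sum_{t=0}^k\gamma_k^t\,\bx_{i,t}.\label{eqn:average}
\end{align}
Here $\bg_{i,k}$ is a subgradient of $f_i$ at $\bx_{i,k}$. The stepsizes $\alpha_k,\beta_k>0$ and the weights $\gamma_k^t\ge0$ are deterministic, and $\sum_{t=0}^k\gamma_k^t=1$.

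The message $\bq_{j,k}$ is obtained by rounding each coordinate of $\bx_{j,k}$, randomly and without bias, to an endpoint of its cell in the grid $\Delta\mathbb{Z}$, where $\Delta=2^{-b}$. Let $\mathscr{F}_k$ be the history just before the rounding at time $k$, including the states and subgradients at that time. Writing $\E_k=\E[\,\cdot\,|\mathscr{F}_k]$, we have
\begin{equation}
\label{eqn:quant}
\E_k\bq_{j,k}=\bx_{j,k},\qquad\|\bq_{j,k}-\bx_{j,k}\|\le\sqrt d\,\Delta.
\end{equation}

The following two assumptions are in force throughout.

\begin{assumption}[Lipschitz]
\label{asp:lip}
For some $\rho\ge0$, each $f_i$ is $\rho$-weakly convex and $L_i$-Lipschitz on $\cX$, and $\|\bg_{i,k}\|\le L_i$. We put $L=\sum_iL_i$.
\end{assumption}

\begin{assumption}[Doubly Stochastic]
\label{asp:mix}
The mixing matrix $\bA=[a_{ij}]$ is nonnegative, symmetric and irreducible, and $\bA\mathbf{1}=\mathbf{1}$.
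\end{assumption}

This is the setting of \cite{XDR}. The subgradient bound is used there too. For functions that are convex or weakly convex on $\mathbb{R}^d$, it follows from compactness of $\cX$ after enlarging $L_i$.

By Assumption \ref{asp:mix}, the largest eigenvalue $1$ of $\bA$ is simple. Let $\sigma_2$ be the second largest and put $\delta=1-\sigma_2>0$. For a matrix $\bU$ with rows $\bu_1^T,\dots,\bu_N^T$ and mean row $\bar\bu^T$, diagonalizing $\bA$ gives
\begin{equation}
\label{eqn:gap}
\langle\bU,(\bI-\bA)\bU\rangle\ge\delta\sum_{i=1}^N\|\bu_i-\bar\bu\|^2.
\end{equation}

\section{Main Results and Convergence Analysis}
We first state the inequality on which everything rests, and then apply it to convex and to weakly convex objectives. The proofs are in the Appendix.

Let $\bar\bx_k=\frac1N\sum_i\bx_{i,k}$. Let $\bX_k$, $\bQ_k$, $\bG_k$ and $\bY_k$ be the $N\times d$ matrices whose rows are formed by $\bx_{i,k}$, $\bq_{i,k}$, $\bg_{i,k}$ and $\bx_{i,k}-\bar\bx_k$, respectively. Define
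\begin{gather}
V_k(\by)=\sum_{i=1}^N\|\bx_{i,k}-\by\|^2,\qquad B=\sqrt N(D+\sqrt d\,\Delta),\\
h_k=(L\alpha_k+B\beta_k)^2+\frac{4L^2\alpha_k^2}{\delta\beta_k}.
\end{gather}

\begin{lemma}
\label{lma:step}
Let $\by\in\cX$ be $\mathscr{F}_k$-measurable, and let $\bu$ be any one of $\bx_{1,k},\dots,\bx_{N,k},\bar\bx_k$. Then
\begin{equation}
\label{eqn:step}
\begin{aligned}
\E_kV_{k+1}(\by)\le{}&(1+\rho\alpha_k)V_k(\by)-2N\alpha_k[f(\bu)-f(\by)]\\
&-\delta\beta_k\|\bY_k\|^2+h_k.
\end{aligned}
\end{equation}
\end{lemma}

Our basic condition on the stepsizes is
\begin{equation}
\label{eqn:steps}
\sum_{k=0}^\infty\beta_k^2<\infty,\qquad\sum_{k=0}^\infty\frac{\alpha_k^2}{\beta_k}<\infty.
\end{equation}
It makes $\beta_k$ bounded, so that $\sum_k\alpha_k^2<\infty$ and hence $\sum_kh_k<\infty$.

\subsection{Analysis of Convex Objective Functions}
The weights enter the analysis only through
\begin{equation}
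\Gamma_k=\max_{0\le t\le k}\frac{\gamma_k^t}{\alpha_t}.
\end{equation}

\begin{theorem}
\label{thm:convex}
Let the $f_i$ be \textbf{convex} and let (\ref{eqn:steps}) hold.
\begin{enumerate}
\item[(a)] For each $i$ there is a random variable $R_i\ge0$ of finite mean such that, for all $k$ and all choices of weights,
\begin{equation}
\label{eqn:pathwise}
f(\bz_{i,k})-f^*\le\Gamma_kR_i.
\end{equation}
\item[(b)] Suppose that $f$ has a unique minimizer $\bx^*$, as it does when it is \textbf{strongly convex}. If $\Gamma_k\to0$, then for all $i$,
\begin{equation}
\lim_{k\to\infty}\bz_{i,k}=\bx^*\quad\text{a.s.}
\end{equation}
\item[(c)] We have $\Gamma_k\to0$ whenever
\begin{equation}
\label{eqn:weights}
\sum_{t=0}^k\frac{\gamma_k^t}{\alpha_t}\beta_t^2\to0,\qquad
\sum_{t=0}^{k-1}\bigg|\frac{\gamma_k^{t+1}}{\alpha_{t+1}}-\frac{\gamma_k^t}{\alpha_t}\bigg|\to0.
\end{equation}
\end{enumerate}
\end{theorem}

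Conditions (\ref{eqn:steps}) and (\ref{eqn:weights}) are among the hypotheses of \cite[Theorem 1]{XDR}, so that theorem follows from (b) and (c). Its other hypotheses on the stepsizes and weights are not used. These are the monotonicity and non-summability of the stepsizes, the conditions on $k\alpha_k$ and $k\beta_k$, the limit $\sum_t\gamma_k^t\alpha_t/\beta_t\to0$, and the inequality between consecutive ratios $\gamma_k^t/\alpha_t$.

The hypotheses of \cite[Proposition 1]{XDR} also imply (\ref{eqn:weights}), since there the second sum telescopes. That proposition therefore follows as well when the minimizer is unique. Without uniqueness, (a) still gives $f(\bz_{i,k})\to f^*$ a.s.

In the statement of \cite[Theorem 1]{XDR}, the average is printed with $\bx_{i,k}$ in place of $\bx_{i,t}$. Comparison with the algorithm shows this to be a misprint. Taken literally, it would assert convergence of the iterates themselves. This is also true, and it takes only a few more lines given the following form of Doob's theorem. Theorem \ref{thm:convex} does not depend on it.

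\begin{lemma}
\label{lma:doob}
Let $\{W_k\}$ be adapted and uniformly bounded. If $\E_kW_{k+1}\le W_k+e_k$ for summable constants $e_k\ge0$, then $W_k$ converges a.s.
\end{lemma}

Indeed, $W_k+\sum_{t\ge k}e_t$ is a bounded supermartingale, and bounded supermartingales converge a.s. \cite[Ch.~11]{Williams}.

\begin{proposition}
\label{prop:iterates}
Let the $f_i$ be convex and let $f$ be $\mu$-strongly convex with minimizer $\bx^*$. If (\ref{eqn:steps}) holds and $\sum_k\alpha_k=\infty$, then $\bx_{i,k}\to\bx^*$ a.s. for all $i$.
\end{proposition}

\subsection{Weakly-Convex Case}
For $0<\theta<1/\rho$, with $1/0=\infty$, the Moreau envelope of the constrained problem is
\begin{equation}
\varphi_\theta(\bx)=\min_{\by\in\cX}\Big\{f(\by)+\frac{1}{2\theta}\|\by-\bx\|^2\Big\}.
\end{equation}
The function in braces is $(1/\theta-\rho)$-strongly convex, so it has a unique minimizer $\mathrm{prox}_\theta(\bx)$. We use one standard fact \cite[Lemma 2.2]{DD}: $\varphi_\theta$ is continuously differentiable, with
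\begin{equation}
\label{eqn:gradient}
\nabla\varphi_\theta(\bx)=\frac1\theta\big(\bx-\mathrm{prox}_\theta(\bx)\big).
\end{equation}
A point is \emph{stationary} if this gradient vanishes there.

\begin{theorem}
\label{thm:weak}
Let $0<\theta<1/\rho$, let (\ref{eqn:steps}) hold, and let $\sum_k\alpha_k=\infty$. Almost surely, $\bY_k\to\mathbf{0}$, $\nabla\varphi_\theta(\bar\bx_k)\to\mathbf{0}$, and every cluster point $\tilde\bx$ of $\{\bar\bx_k\}$ is stationary and satisfies
\begin{equation}
\label{eqn:values}
\lim_{k\to\infty}\varphi_\theta(\bx_{i,k})=\lim_{k\to\infty}\varphi_\theta(\bar\bx_k)=f(\tilde\bx)
\end{equation}
for all $i$. In addition, for every $T\ge0$,
\begin{equation}
\label{eqn:rate}
\min_{0\le t\le T}\E\|\nabla\varphi_\theta(\bar\bx_t)\|^2\le
\frac{C_0+\sum_{t=0}^T\tilde h_t}{2\theta(1-\theta\rho)N\sum_{t=0}^T\alpha_t},
\end{equation}
where $C_0=\E[2N\theta(\varphi_\theta(\bar\bx_0)-f^*)+\|\bY_0\|^2]$ and $\tilde h_t=h_t+B^2\alpha_t^2/(\theta^2\delta\beta_t)$.
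\end{theorem}

\textbf{Remark.} We have $\tilde h_t\le2L^2\alpha_t^2+\mathcal{O}(\alpha_t^2/\beta_t+\beta_t^2)$. Thus (\ref{eqn:rate}) gives the rate in \cite[Theorem 2]{XDR}, where the $\mathcal{O}$-notation absorbs the initial gap and constants depending on the problem and the network.

The proof of \cite[Theorem 1]{XDR} takes every $f_i$ to be strongly convex, although its statement mentions only $f$. Theorem \ref{thm:convex} asks only that the $f_i$ be convex, and even this can be relaxed.

\begin{proposition}
\label{prop:sum}
Let $f$ be $\mu$-strongly convex with minimizer $\bx^*$, the $f_i$ being only \textbf{weakly convex}. If (\ref{eqn:steps}) holds and $\sum_k\alpha_k=\infty$, then $\bx_{i,k}\to\bx^*$ a.s. for all $i$. If also $\Gamma_k\to0$, then $\bz_{i,k}\to\bx^*$ a.s.
\end{proposition}

\section{Examples}

\subsection{Convex Case}
Fix $0<\varepsilon<1/4$. The stepsizes $\alpha_k=(k+1)^{-3/4-\varepsilon}$ and $\beta_k=(k+1)^{-1/2-\varepsilon}$ satisfy (\ref{eqn:steps}). For the uniform weights $\gamma_k^t=1/(k+1)$, bound (\ref{eqn:pathwise}) becomes
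\begin{equation}
f(\bz_{i,k})-f^*\le R_i\,(k+1)^{-1/4+\varepsilon}\quad\text{for all }k.
\end{equation}
This is an almost sure analogue of the rate $\mathcal{O}(k^{-1/4}\ln k)$ proved in expectation in \cite[Theorem 2]{DMR}.

\subsection{Weakly Convex Case}
\label{sec:counter}
According to \cite[Theorem 2]{XDR}, the limit in (\ref{eqn:values}) equals $\min\varphi_\theta$. The last step of the proof there treats $\varphi_\theta$ as convex, and the claim fails in general.

Take $d=1$, $\cX=[-1,4]$ and $f_i(x)=\cos x$ for all $i$. These functions are bounded, Lipschitz and $1$-weakly convex, with Lipschitz derivatives. Use the stepsizes of the previous example, so that all hypotheses of that theorem hold and $\beta_k\le1$. Start all agents in $J=[-1,0]$.

If all states lie in $J$, so do all messages, because the endpoints of $J$ are grid points. Since $f_i'=-\sin\ge0$ on $J$, the argument of the projection in (\ref{eqn:update}) is at most $0$. Hence the states remain in $J$ forever. On the other hand, $\varphi_\theta\ge-1$, with equality only at $x=\pi$. By compactness, for every $k$,
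\begin{equation}
\varphi_\theta(\bar x_k)\ge\min_{x\in J}\varphi_\theta(x)>-1=\min\varphi_\theta.
\end{equation}

\appendix

\subsection{Proof of Lemma \ref{lma:step}}
\begin{IEEEproof}
Put
\begin{equation*}
\bU=\bX_k-\mathbf{1}\by^T,\qquad\bH=\alpha_k\bG_k+\beta_k(\bX_k-\bA\bQ_k).
\end{equation*}
By (\ref{eqn:update}), the rows of $\bX_{k+1}$ are the projections of the rows of $\bX_k-\bH$. Projection does not increase the distance to $\by\in\cX$, so
\begin{equation*}
V_{k+1}(\by)\le\|\bU-\bH\|^2=V_k(\by)-2\langle\bU,\bH\rangle+\|\bH\|^2.
\end{equation*}
Row $i$ of $\bX_k-\bA\bQ_k$ is $\sum_ja_{ij}(\bx_{i,k}-\bq_{j,k})^T$, which has norm at most $D+\sqrt d\,\Delta$. Hence $\|\bH\|\le L\alpha_k+B\beta_k$. From (\ref{eqn:quant}) and $\bA\mathbf{1}=\mathbf{1}$ we get $\E_k\bH=\alpha_k\bG_k+\beta_k(\bI-\bA)\bU$. Therefore, by (\ref{eqn:gap}),
\begin{equation}
\label{eqn:expand}
\begin{aligned}
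\E_kV_{k+1}(\by)\le{}&V_k(\by)-2\alpha_k\langle\bU,\bG_k\rangle\\
&-2\delta\beta_k\|\bY_k\|^2+(L\alpha_k+B\beta_k)^2.
\end{aligned}
\end{equation}
Both $\bx_{j,k}$ and $\bu$ are within $\|\bY_k\|$ of $\bar\bx_k$, so $f_j(\bx_{j,k})\ge f_j(\bu)-2L_j\|\bY_k\|$. Together with (\ref{eqn:subgrad}), this gives
\begin{equation*}
\begin{aligned}
\langle\bU,\bG_k\rangle&\ge\sum_{j=1}^N[f_j(\bx_{j,k})-f_j(\by)]-\frac\rho2V_k(\by)\\
&\ge N[f(\bu)-f(\by)]-2L\|\bY_k\|-\frac\rho2V_k(\by).
\end{aligned}
\end{equation*}
Insert this in (\ref{eqn:expand}) and use
\begin{equation*}
4L\alpha_k\|\bY_k\|\le\delta\beta_k\|\bY_k\|^2+\frac{4L^2\alpha_k^2}{\delta\beta_k}
\end{equation*}
to obtain (\ref{eqn:step}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:convex}}
\begin{IEEEproof}
(a) Let $\bx^*$ be any minimizer, and define
\begin{equation*}
R_i=\sum_{t=0}^\infty\alpha_t[f(\bx_{i,t})-f^*],
\end{equation*}
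a series of nonnegative terms. Lemma \ref{lma:step} with $\rho=0$, $\by=\bx^*$ and $\bu=\bx_{i,t}$ gives
\begin{equation*}
2N\alpha_t\E[f(\bx_{i,t})-f^*]\le\E V_t(\bx^*)-\E V_{t+1}(\bx^*)+h_t.
\end{equation*}
Summing over $t$ and using monotone convergence, we find $2N\,\E R_i\le ND^2+\sum_th_t<\infty$. By Jensen's inequality and $\gamma_k^t\le\Gamma_k\alpha_t$,
\begin{equation*}
f(\bz_{i,k})-f^*\le\sum_{t=0}^k\gamma_k^t[f(\bx_{i,t})-f^*]\le\Gamma_kR_i.
\end{equation*}

(b) Having finite mean, $R_i$ is finite a.s. On that event $f(\bz_{i,k})\to f^*$, so $\bx^*$ is the only cluster point of $\{\bz_{i,k}\}$ in the compact set $\cX$.

(c) By the triangle inequality,
\begin{equation*}
\Gamma_k\le\frac{\gamma_k^0}{\alpha_0}+\sum_{t=0}^{k-1}\bigg|\frac{\gamma_k^{t+1}}{\alpha_{t+1}}-\frac{\gamma_k^t}{\alpha_t}\bigg|,
\end{equation*}
and $\gamma_k^0/\alpha_0$ is at most $\beta_0^{-2}$ times the first sum in (\ref{eqn:weights}).
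\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:iterates}}
\begin{IEEEproof}
Lemma \ref{lma:step} gives $\E_kV_{k+1}(\bx^*)\le V_k(\bx^*)+h_k$, so $V_k(\bx^*)$ converges a.s. by Lemma \ref{lma:doob}. By (\ref{eqn:growth}), $\sum_k\alpha_kV_k(\bx^*)\le\frac2\mu\sum_iR_i<\infty$ a.s. Since $\sum_k\alpha_k=\infty$, the limit is $0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:weak}}
\begin{IEEEproof}
Because $V_k(\by)=N\|\bar\bx_k-\by\|^2+\|\bY_k\|^2$, we have
\begin{equation}
\label{eqn:potential}
W_k^\theta:=\min_{\by\in\cX}\Big\{f(\by)+\frac{V_k(\by)}{2N\theta}\Big\}
=\varphi_\theta(\bar\bx_k)+\frac{\|\bY_k\|^2}{2N\theta}.
\end{equation}
This sequence is uniformly bounded, and $W_k^\theta\ge f^*$. The minimum is attained at the $\mathscr{F}_k$-measurable point $\bs_k=\mathrm{prox}_\theta(\bar\bx_k)$. By (\ref{eqn:gradient}),
\begin{equation}
\label{eqn:residual}
S_k^\theta:=V_k(\bs_k)=N\theta^2\|\nabla\varphi_\theta(\bar\bx_k)\|^2+\|\bY_k\|^2.
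\end{equation}

We first derive a descent inequality for $W_k^\theta$. Apply (\ref{eqn:growth}) to the $(1/\theta-\rho)$-strongly convex function $f+\frac1{2\theta}\|\cdot-\bar\bx_k\|^2$ at the point $\bar\bx_k$. This gives
\begin{equation*}
\begin{aligned}
2N[f(\bar\bx_k)-f(\bs_k)]&\ge\Big(\frac2\theta-\rho\Big)N\|\bar\bx_k-\bs_k\|^2\\
&\ge\Big(\frac2\theta-\rho\Big)S_k^\theta-\frac2\theta\|\bY_k\|^2.
\end{aligned}
\end{equation*}
Lemma \ref{lma:step} with $\by=\bs_k$ and $\bu=\bar\bx_k$ now yields
\begin{equation*}
\begin{aligned}
\E_kV_{k+1}(\bs_k)\le{}&S_k^\theta-\frac{2(1-\theta\rho)}{\theta}\alpha_kS_k^\theta\\
&+\Big(\frac{2\alpha_k}{\theta}-\delta\beta_k\Big)\|\bY_k\|^2+h_k.
\end{aligned}
\end{equation*}
The second line is at most $\tilde h_k$, since $2\alpha_k/\theta-\delta\beta_k\le\alpha_k^2/(\theta^2\delta\beta_k)$ and $\|\bY_k\|\le B$. As $W_{k+1}^\theta\le f(\bs_k)+V_{k+1}(\bs_k)/(2N\theta)$, we conclude that
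\begin{equation}
\label{eqn:descent}
\E_kW_{k+1}^\theta\le W_k^\theta-\frac{1-\theta\rho}{N\theta^2}\alpha_kS_k^\theta+\frac{\tilde h_k}{2N\theta}.
\end{equation}
Taking expectations and telescoping, we get
\begin{equation}
\label{eqn:sumS}
\frac{1-\theta\rho}{N\theta^2}\sum_{t=0}^T\alpha_t\E S_t^\theta\le\frac{C_0+\sum_{t=0}^T\tilde h_t}{2N\theta}.
\end{equation}
With (\ref{eqn:residual}), this proves (\ref{eqn:rate}).

We turn to the almost sure statements. By (\ref{eqn:steps}), $\tilde h_k$ is summable. Hence $W_k^\theta$ converges a.s., by (\ref{eqn:descent}) and Lemma \ref{lma:doob}. Also, (\ref{eqn:sumS}) shows that $\sum_k\alpha_kS_k^\theta<\infty$ a.s., so that $\liminf_kS_k^\theta=0$ a.s.

The same two facts hold for a second parameter $\eta\in(\theta,1/\rho)$, which we now fix. Put $c=\frac1{2N}(\frac1\theta-\frac1\eta)>0$. The functions minimized in $W_k^\theta$ and $W_k^\eta$ differ by $cV_k$. Evaluating each at the minimizer of the other gives
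\begin{equation}
0\le cS_k^\theta\le W_k^\theta-W_k^\eta\le cS_k^\eta.
\end{equation}
Almost surely, the difference $W_k^\theta-W_k^\eta$ converges and $\liminf_kS_k^\eta=0$. The difference therefore tends to $0$, and so does $S_k^\theta$.

By (\ref{eqn:residual}), $\bY_k\to\mathbf{0}$ and $\nabla\varphi_\theta(\bar\bx_k)\to\mathbf{0}$. By (\ref{eqn:potential}), $\varphi_\theta(\bar\bx_k)$ converges, and $\varphi_\theta(\bx_{i,k})$ has the same limit because $\varphi_\theta$ is uniformly continuous on $\cX$. Finally, a cluster point $\tilde\bx$ of $\{\bar\bx_k\}$ satisfies $\nabla\varphi_\theta(\tilde\bx)=\mathbf{0}$ by continuity. Thus $\mathrm{prox}_\theta(\tilde\bx)=\tilde\bx$, and the common limit is $\varphi_\theta(\tilde\bx)=f(\tilde\bx)$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:sum}}
\begin{IEEEproof}
Fix $\theta\in(0,1/\rho)$ and keep the notation of the previous proof. Since $f$ is convex, (\ref{eqn:growth}) and the optimality condition for $\bs_k$ give
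\begin{equation*}
\frac\mu2\|\bs_k-\bx^*\|^2\le f(\bs_k)-f^*\le\frac1\theta\langle\bar\bx_k-\bs_k,\bs_k-\bx^*\rangle.
\end{equation*}
Hence $\|\bs_k-\bx^*\|\le\frac{2}{\mu\theta}\|\bar\bx_k-\bs_k\|$. Both $\|\bar\bx_k-\bs_k\|^2$ and $\|\bx_{i,k}-\bs_k\|^2$ are at most $S_k^\theta$. With $K=(1+\frac2{\mu\theta})^2$, it follows that $\|\bx_{i,k}-\bx^*\|^2\le KS_k^\theta\to0$ a.s. By Jensen's inequality,
\begin{equation*}
\|\bz_{i,k}-\bx^*\|^2\le K\Gamma_k\sum_{t=0}^\infty\alpha_tS_t^\theta,
\end{equation*}
and the series is finite a.s. by (\ref{eqn:sumS}).
\end{IEEEproof}

\end{document}
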